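# A Second Derivative Routing Algorithm Whose Convergence Rate Is Uniform in the Traffic Input

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a distributed loopfree algorithm for quasistatic minimum delay routing whose guaranteed speed does not deteriorate as the traffic approaches the capacity of the network. Iterations are synchronous, and the first two derivatives of the link delays are assumed to be within a constant factor of those of an M/M/1 queue. With one stepsize for all inputs, the algorithm takes a loopfree routing of finite delay $D^0$ to within a factor $1+\varepsilon$ of the minimum $D^*$ in $O(A(\varepsilon^{-3}+\ln(D^0/D^*)))$ iterations, where $A$ does not depend on the input. It also tracks inputs that drift at a speed proportional to the spare capacity. For a single destination, or for inputs with a bounded number of heavily loaded links at the optimum, $A$ is polynomial in the network size and the ratio of link capacities. The exponent 3 is exact for this algorithm. With two destinations, an exponential worst-case constant is unavoidable for every method in which each destination's update, taken alone, respects the capacities.

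## 1. Introduction

This paper concerns the number of routing table updates needed to bring the delay of a network close to its minimum. In Gallager's method [1] each node keeps, for each destination, the fractions of traffic that it sends to its neighbors, and adjusts them using marginal delays received from downstream. A stepsize that is safe under heavy load is too small under light load. Bertsekas, Gafni and Gallager [2] introduced second derivative scaling in order to obtain one algorithm that works well over a wide range of inputs and can follow them as they change. Their evidence for this insensitivity was computational. The stepsize in their global convergence theorem depends on a bound on the initial delay.

We ask whether the insensitivity can be guaranteed. For a fixed network, is there an algorithm of this type with a single convergence bound that holds for all inputs the network can carry? We show that there is.

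The difficulty lies in heavy traffic. Suppose that the input can be increased only by a factor $1+\sigma$. Then second derivatives of order $\sigma^{-3}$ appear beside others of order one, and the usual estimates degenerate as $\sigma\to0$. The scaling of [3] depends on the initial delay, and the linear rates reported in [2] and proved in [4] have constants that depend on the instance. The guarantees for the local algorithms of [5]–[7], and for recent accelerated flow and packing algorithms [8], [9], grow as a power of $1/\sigma$ when the capacities must be respected. Their dependence on network size is, however, much better than ours.

A logarithmic dependence on $1/\sigma$ is known for methods of other kinds. The iterates of $\varepsilon$-relaxation [10] and of first order linear programming methods such as [11] do not conserve flow, so they cannot serve as routings. Cycle cancelling [12] requires a global search at each step, and distributed Newton methods [13] contain an inner iteration for a global linear system. Our algorithm passes three numbers per link and destination in each iteration and remembers only the routing tables. Each iterate is a loopfree routing that carries the whole input. We know of no earlier input-independent bound for an algorithm with these properties.

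Section 2 describes the algorithm and states the convergence and tracking results. As in Section 4 of [2], a node works with marginal delays that already reflect the new routing downstream. Loops are prevented by Bar-Gera's longest path rule [14] instead of the blocking rule of [1], [2]. The second derivative is bounded by a product that also keeps the flows below capacity. The resulting step resembles the relative gain rule of [7].

Section 3 shows that in any $N$ consecutive iterations either the delay falls appreciably or all used paths become nearly shortest. Section 4 contains the central estimate: the square of the excess delay is at most an input-independent constant times the excess length of the used paths. It is obtained by applying Hoffman's bound [15], [16] to the link lengths. Related proximity arguments are used in [11], [12].

Section 5 gives lower bounds. It shows first that the two algorithms of [2] are not uniform in the input for any fixed stepsize. It then shows that the exponent of $\varepsilon$ is exact, and that the exponential constant for several destinations is inherent in a broad class of methods.

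Our constants are large and our stepsize is cautious. We make no claim about performance in practice, measurement errors or asynchronous operation.

## 2. A Routing Algorithm with Uniform Convergence

The network has $N$ nodes, $L$ directed links and $K$ destinations. An input $r\ne0$ specifies the traffic $r_i(j)\ge0$ entering at node $i$ for destination $j$. When dealing with $j$ we ignore the nodes that have no path to $j$, and these have no input for $j$. We write $\|\cdot\|$ for the sum of absolute values.

Link $e$ has capacity $C_e$, total flow $F_e$ and slack $s_e=C_e-F_e$. The input is *feasible* if some multicommodity flow carries it with all slacks positive. The problem is to minimize
$$D=\sum_e D_e(F_e)$$
over such flows. The minimum is $D^*=D^*(r)$, and $F^*$ is the optimal vector of total flows. The spare capacity is
$$\sigma(r)=\sup\{\sigma:(1+\sigma)r\text{ is feasible}\}.$$

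We make two assumptions.

a) The unit of flow is chosen so that $1\le C_e\le\chi$ for all $e$.

b) Each $D_e$ is twice continuously differentiable on $[0,C_e)$, $D_e(0)=0$, and for some $\beta\ge1$
$$\frac1\beta\frac{C_e}{s_e^2}\le D_e'\le\beta\frac{C_e}{s_e^2},\qquad \frac1\beta\frac{2C_e}{s_e^3}\le D_e''\le\beta\frac{2C_e}{s_e^3}.\tag{1}$$

The M/M/1 function $F_e/s_e$ has $\beta=1$. The M/G/1 formula satisfies (1) for some $\beta$, and so does either function with a linear propagation term added.

We call $g_e=D'_e(F_e)$ the *length* of $e$, and put $w_e=D''_e(F_e)/D'_e(F_e)$. Integrating (1), and using $\|r\|\le\sum_eF_e$, we obtain
$$F_e/(\beta s_e)\le D_e\le\beta F_e/s_e,\qquad \|r\|\le\chi\min\{\beta D,L\}.\tag{2}$$
Suppose $D\le E$ and let $V=\beta^3(1+E)$. Then $C_e/s_e\le\beta(1+E)$, and hence
$$1/s_e\le V,\qquad g_e\le V^2,\qquad 2/(\beta^2s_e)\le w_e\le2V.\tag{3}$$
Since $(4/3)^2<2$ and $(4/3)^3<3$, at every flow within $s_e/4$ of $F_e$ we also have
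$$D'_e\le2V^2,\qquad D''_e\le\min\{3\beta^2g_ew_e,\ 6V^3\}.\tag{4}$$

We omit the destination index where possible. A routing $\phi$ gives the fraction $\phi_{i\ell}$ of the traffic $t_i$ at node $i\neq j$ that is sent on link $(i,\ell)$. A link is *used* if $\phi_{i\ell}>0$, even when $t_i=0$, and a path is used if all its links are. The routing is *loopfree* if the used links of each destination form an acyclic graph. Since lengths are positive, some loopfree routing is optimal.

### The Algorithm

The stepsize is
$$\alpha=\frac1{3\beta^2KL}.$$
An iteration replaces a loopfree routing $\phi$ of finite delay by a routing $\bar\phi$. All destinations are treated at once, each by two upstream sweeps. Throughout the iteration $g$, $w$ and $t$ keep their values under $\phi$.

The first sweep computes the length of the longest used path from each node:
$$U_j=0,\qquad U_i=\max_{\ell:\,\phi_{i\ell}>0}(g_{i\ell}+U_\ell).$$
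A link $(i,\ell)$ is *allowed* if $U_\ell<U_i$. The allowed links form an acyclic graph that contains every used link.

The second sweep starts with $\lambda_j=W_j=0$. When node $i$ has received $\lambda_\ell$ and $W_\ell$ on all its allowed links, it forms for these links
$$\delta_{i\ell}=g_{i\ell}+\lambda_\ell,\qquad\omega_{i\ell}=w_{i\ell}+W_\ell.$$
It selects an allowed link $(i,m)$ with smallest $\delta_{im}$, and sets
$$a_{i\ell}=\delta_{i\ell}-\delta_{im},\qquad h_{i\ell}=\delta_{i\ell}(\omega_{i\ell}+\omega_{im}),$$
$$\bar\phi_{i\ell}=\max\Big\{0,\ \phi_{i\ell}-\frac{\alpha\,a_{i\ell}}{t_i\,h_{i\ell}}\Big\},\qquad\ell\ne m.\tag{5}$$
If $t_i=0$ the right side of (5) is taken to be zero. Links that are not allowed remain unused, and $(i,m)$ receives the remaining fraction. The node then sends upstream
$$\lambda_i=\sum_\ell\bar\phi_{i\ell}\delta_{i\ell},\qquad W_i=\sum_\ell\bar\phi_{i\ell}\omega_{i\ell}.$$

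Both $\phi$ and $\bar\phi$ use only allowed links. Hence $\bar\phi$ is loopfree, and so is any mixture of old and new tables.

**Definition:** A number $\kappa$ is *admissible* for the input $r$ in each of the following cases.

(i) $K=1$ and $\kappa=N$.

(ii) $\kappa=L^{L/2+1}$.

(iii) There are $\theta\in(0,1]$ and a set of $b\ge1$ links outside of which $F_e^*\le(1-\theta)C_e$, and $\kappa=4\beta^3\chi LN\theta^{-2}b^{b/2+1}$.

Given $\kappa$, put
$$A=\beta^{13}\chi^2\kappa^2KL^5N^6.$$
The algorithm makes no use of $\kappa$ or $A$. Our main results are the following two propositions, proved in Section 4.

**Proposition 1:** There is an absolute constant $c$ with the following property. Let $r$ be feasible, let $\kappa$ be admissible for $r$, and start from a loopfree routing of finite delay $D^0$. Then the delays $D^k$ of the iterates are nonincreasing, and for every $\varepsilon\in(0,1]$
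$$D^k\le(1+\varepsilon)D^*\qquad\text{whenever}\qquad k\ge cA\Big(\varepsilon^{-3}+\ln\frac{D^0}{D^*}\Big).$$

Case (ii) always applies, so every network has one constant that serves for all inputs. In case (i) the constant is polynomial in $N$, $\chi$ and $\beta$. Case (iii) gives a polynomial constant for any number of destinations if, for example, only $O(\log L/\log\log L)$ links are more than 99 percent utilized at the optimum. Those links may be arbitrarily close to saturation.

Now let the input vary. Iteration $k$ computes $\phi^{k+1}$ from $\phi^k$ under the input $r^k$, and the input then changes to $r^{k+1}$.

**Proposition 2:** There is an absolute constant $c'>0$ with the following property. Let $\varepsilon\in(0,1]$, let $\kappa$ be admissible for every $r^k$, and suppose that
$$\|r^{k+1}-r^k\|\le\eta\,\min\{\sigma(r^k),1\}\,\|r^k\|,\qquad\eta=\frac{c'\varepsilon^4}{\beta^7\chi L^3A}.\tag{6}$$
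If $r^0$ is feasible, $\phi^0$ is loopfree and $D(\phi^0,r^0)\le(1+\varepsilon/4)D^*(r^0)$, then
$$D(\phi^k,r^k)\le(1+\varepsilon)D^*(r^k)\qquad\text{for all }k.$$

The first power of $\sigma$ in (6) is the best possible for any algorithm, because a change of size $\sigma(r)\|r\|$ can make the input infeasible.

## 3. Descent Properties of the Algorithm

Consider one iteration. For an allowed link with $\ell\ne m$, let $y_{i\ell}=t_i(\phi_{i\ell}-\bar\phi_{i\ell})$. By (5),
$$0\le y_{i\ell}\le\alpha a_{i\ell}/h_{i\ell},\quad\text{with equality on the right if }\bar\phi_{i\ell}>0.\tag{7}$$
In what follows, unmarked sums run over all destinations and all such links, so they have at most $KL$ terms. Put
$$P=\sum y_{i\ell}a_{i\ell},\qquad V=\beta^3(1+D),\qquad\xi=(4N^2V^3P/\alpha)^{1/2}.$$
A bar denotes a value after the iteration.

**Lemma 1:**

a) $|\bar F_e-F_e|\le s_e/6$ for every $e$. The same holds if only some of the destinations adopt their new routing.

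b) $\bar D\le D-P/2$.

c) If $\bar\phi_{i\ell}>0$ then $a_{i\ell}\le\xi$.

d) Along any simple path the sum of the $|\bar g_e-g_e|$ is at most $\xi$.

**Proof:** Let $p_{i\ell}\ge0$ be the vector of link flows of one unit of traffic that crosses $(i,\ell)$ and then follows $\bar\phi$. The second sweep gives $\delta_{i\ell}=g^Tp_{i\ell}$ and $\omega_{i\ell}=w^Tp_{i\ell}$.

For one destination, the changes of flow and traffic satisfy
$$\Delta f_{i\ell}=\Delta t_i\,\bar\phi_{i\ell}+t_i\,\Delta\phi_{i\ell},\qquad\Delta t_\ell=\sum_i\Delta f_{i\ell}.$$
On the acyclic graph of allowed links this system has the unique solution $\Delta f=\sum_{i,\ell}t_i\Delta\phi_{i\ell}\,p_{i\ell}$. Therefore
$$\Delta F=\bar F-F=\sum y_{i\ell}(p_{im}-p_{i\ell}),\qquad g^T\Delta F=-P.\tag{8}$$
By (7) and $a_{i\ell}\le\delta_{i\ell}$,
$$w_e|\Delta F_e|\le\sum y_{i\ell}(\omega_{i\ell}+\omega_{im})\le\alpha KL=\frac1{3\beta^2}.$$
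The same estimate holds for any partial sum in (8). With (3) this proves a).

Write $Q(x)=\sum_eg_ew_ex_e^2$. For $p\ge0$ we have $Q(p)\le(g^Tp)(w^Tp)$. Since the vectors $p$ are nonnegative and $\delta_{im}\le\delta_{i\ell}$,
$$Q(p_{im}-p_{i\ell})\le Q(p_{im})+Q(p_{i\ell})\le h_{i\ell}.\tag{9}$$
Thus $h_{i\ell}$ bounds the second derivative of $D$ in the direction of the shift. The Cauchy–Schwarz inequality and (7) give
$$Q(\Delta F)\le KL\sum y_{i\ell}^2h_{i\ell}\le\alpha KLP=\frac P{3\beta^2}.$$
By Taylor's theorem and (4), $\bar D\le D-P+\tfrac32\beta^2Q(\Delta F)\le D-P/2$. This is b).

Allowed paths have fewer than $N$ links, so (3) gives $h_{i\ell}\le4N^2V^3$. If $\bar\phi_{i\ell}>0$ and $\ell\ne m$, then $P\ge\alpha a_{i\ell}^2/h_{i\ell}$ by (7). Since $a_{im}=0$, this proves c).

Finally, by (4), (3) and Cauchy–Schwarz, the sum in d) is at most
$$3\beta^2\sum_{e\in\text{path}}g_ew_e|\Delta F_e|\le3\beta^2\big(2NV^3Q(\Delta F)\big)^{1/2}\le(6\beta^2NV^3P)^{1/2}\le\xi.$$
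Q.E.D.

Let $d_i$ be the shortest distance from $i$ to the destination under $g$, using all links of the network. The *excess length* of a routing is
$$\gamma=\max\,(U_i-d_i),$$
where the maximum is over all nodes and destinations. The next lemma shows that the restriction to allowed links cannot hold up progress for long.

**Lemma 2:** Let $\xi_\tau$ be the value of $\xi$ in iteration $\tau$. Suppose that the change of input after that iteration keeps the delay finite, and alters the link lengths along any simple path by at most $\nu_\tau$ in total absolute value. Then
$$\gamma^{k+N}\le\sum_{\tau=k}^{k+N-1}(2N\xi_\tau+2\nu_\tau).\tag{10}$$

**Proof:** Consider one iteration and one destination, and measure lengths by $g$. Lemma 1c) gives $\delta_{im}\le\lambda_i\le\delta_{im}+\xi$, and consequently
$$g_{i\ell}+\lambda_\ell\le\lambda_i+\xi\quad\text{if }\bar\phi_{i\ell}>0,\qquad\qquad\lambda_i\le g_{i\ell}+\lambda_\ell+\xi\quad\text{if }(i,\ell)\text{ is allowed}.$$
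Summing along paths, we find that a path from $i$ to the destination used by $\bar\phi$ is at most $2(N-1)\xi$ longer than any allowed path from $i$ to the destination.

Let $(i,\ell)$ be an arbitrary link. Some allowed path from $i$ has length at most $g_{i\ell}+U_\ell$. If $(i,\ell)$ is allowed, take this link followed by a path used by $\phi$. Otherwise $U_i\le U_\ell$, and any path from $i$ used by $\phi$ will do.

Passing to the lengths of the next iteration by Lemma 1d), we obtain for every link
$$U_i^{\tau+1}\le g^\tau_{i\ell}+U_\ell^\tau+(2N-1)\xi_\tau+\nu_\tau.\tag{11}$$
This is the Bellman–Ford inequality with an error term.

Take a shortest path from $i$ under $g^{k+N}$. Apply (11) to its successive links with $\tau=k+N-1,\ k+N-2,\dots$, ending at the destination, where $U=0$. Replacing each $g^\tau_e$ in the resulting sum by $g_e^{k+N}$ costs at most $\sum_\tau(\xi_\tau+\nu_\tau)$ in all. This gives (10). Q.E.D.

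## 4. An Error Bound That Does Not Depend on the Input

Every used path is within $\gamma$ of being shortest. With convexity this gives the familiar estimate
$$D-D^*\le g^T(F-F^*)\le\|r\|\gamma.\tag{12}$$
In heavy traffic (12) is too weak, because $D$ is of order $1/\sigma$ while lengths are of order $1/\sigma^2$. The following bound has the right homogeneity.

**Proposition 3:** Let $\kappa$ be admissible for $r$, and put $\Gamma=4\beta\chi L^2\kappa$. Every loopfree routing of finite delay satisfies
$$(D-D^*)^2\le\Gamma\gamma.\tag{13}$$

**Proof:** Call a vector $g'$ *compatible* if $0\le g'\le g$ and, for every destination, every used path to that destination is shortest under $g'$. The zero vector is compatible.

If $g'$ is compatible then $g'^TF\le g'^TF^*$, and so
$$D-D^*\le\sum_e\int_{F_e^*}^{F_e}\big(D'_e(x)-g'_e\big)\,dx.$$
A term with $F_e^*\ge F_e$ is nonpositive. In any other term, the integrand at $x=F_e-v$ is at most $\min\{g_e-g_e',\ \beta\chi/v^2\}$, by convexity and (1). Integrating over $v>0$ gives
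$$D-D^*\le2L\big(\beta\chi\|g-g'\|_\infty\big)^{1/2}.$$
It therefore suffices to find a compatible $g'$ with $\|g-g'\|_\infty\le\kappa\gamma$.

*Case (i).* A used link $(i,\ell)$ satisfies
$$g_{i\ell}+d_\ell\le g_{i\ell}+U_\ell\le U_i\le d_i+\gamma.\tag{14}$$
For each used link add a reverse arc $(\ell,i)$ of length zero. Let $\pi_i$ be the distance to the destination in the enlarged graph. By (14), $d_\ell\le d_i+\gamma$ on each added arc, so
$$d_i-(N-1)\gamma\le\pi_i\le d_i.$$
Put $g'_{i\ell}=\pi_i-\pi_\ell$ on used links and $g'=g$ elsewhere. On a used link, the link and its reverse arc give $0\le g'_{i\ell}\le g_{i\ell}$. Moreover $\pi_i-\pi_\ell\le g'_{i\ell}$ on all links, with equality on used links. Hence $g'$ is compatible. On a used link, (14) gives
$$g_{i\ell}-g'_{i\ell}\le g_{i\ell}+d_\ell-d_i+(N-1)\gamma\le N\gamma.$$

*Case (ii).* We use the following consequence of the sensitivity theorem of [16]. Let $H$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Hx'\le b'$ and the system $Hx\le b''$ is solvable, then it has a solution with $\|x-x'\|_\infty\le n\Delta\|b'-b''\|_\infty$. When the entries of $H$ are $0,\pm1$, Hadamard's inequality allows $n\Delta=n^{n/2+1}$.

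Compatibility of $x$ is a system of this kind. It consists of $0\le x\le g$ and the inequalities $v^Tx\ge0$, where $v$ is the incidence vector of a simple path to a destination minus that of a used path with the same ends. The system is solved by $0$, and $g$ violates each inequality by at most $\gamma$. So a compatible vector lies within $L^{L/2+1}\gamma$ of $g$.

*Case (iii).* If $\gamma\le1$, then (12) and (2) give $(D-D^*)^2\le L^2\chi^2\gamma\le\Gamma\gamma$. So assume $\gamma\ge1$.

Let $g^*$ and $s^*$ be the lengths and slacks at the optimum. Optimality gives $g^{*T}(F-F^*)\ge0$. Hence, by (12) and (2),
$$\sum_e(g_e-g_e^*)(F_e-F_e^*)\le L\chi\gamma,$$
and every term is nonnegative.

Let $e$ lie outside the given set of $b$ links, so that $s_e^*\ge\theta C_e$. If $s_e\ge s_e^*/(2\beta)$, then $g_e\le4\beta^3/\theta^2$ by (1). Otherwise $g_e^*\le g_e/4$ and $F_e-F_e^*\ge\theta/2$, so $g_e\le8L\chi\gamma/(3\theta)$. In both cases
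$$g_e\le\hat g:=4\beta^3\chi L\gamma/\theta^2.$$

Fix $x_e=0$ on all these links. The remaining system has $b$ columns and is solved by $0$. The restriction of $g$ violates each of its inequalities by at most $\gamma+(N-1)\hat g\le N\hat g$. As in case (ii), there is a compatible vector within $b^{b/2+1}N\hat g=\kappa\gamma$ of $g$. Q.E.D.

For a routing of delay $D$, write $u=1-D^*/D$ and $M=\max\{1,D\}$. Then
$$\gamma\ge u^2M^2/\Gamma.\tag{15}$$
For $D\ge1$ this is (13). For $D\le1$ it follows from (12) and (2), which give $\gamma\ge u/(\beta\chi)$.

### Convergence for a Fixed Input

Put $A_0=864\beta^9N^5\Gamma^2/\alpha$, so that $NA_0$ is an absolute constant times $A$.

Consider a block of iterations $\tau=k,\dots,k+N-1$, and let $u$ and $M$ refer to time $k+N$. Suppose that $D^\tau\le2M$ throughout the block, so that $V\le3\beta^3M$. Cauchy–Schwarz gives
$$\Big(2N\sum_\tau\xi_\tau\Big)^2\le\frac{16N^5\cdot27\beta^9M^3}\alpha\sum_\tau P_\tau=\frac{A_0M^3}{2\Gamma^2}\sum_\tau P_\tau.$$
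Combining this with (10) and (15), we obtain
$$u^2\le\Big(\frac{A_0}{2M}\sum_\tau P_\tau\Big)^{1/2}+\frac{2\Gamma}{M^2}\sum_\tau\nu_\tau.\tag{16}$$
For a fixed input, (16) bounds the relative error by the relative decrease of delay, with no other dependence on the traffic.

**Proof of Proposition 1:** Monotonicity is Lemma 1b). We claim that every block satisfies
$$D^k\ge(1+u^4/A_0)\,D^{k+N}.$$
This is clear if $D^k\ge2D^{k+N}$. Otherwise (16) applies with $\nu_\tau=0$, and $\sum_\tau P_\tau\le2(D^k-D^{k+N})$. Hence $D^k-D^{k+N}\ge u^4M/A_0$, and the claim follows.

Let $z_k=\ln(D^k/D^*)$. Since $u\ge\frac12\min\{z_{k+N},1\}$ and $\ln(1+x)\ge x/2$ on $[0,1]$,
$$z_k-z_{k+N}\ge\frac{\min\{z_{k+N},1\}^4}{32A_0}.$$
Divide the iterations into consecutive blocks. At most $32A_0z_0$ blocks end with $z>1$. For $x<1$, at most $1+32A_0x^{-3}$ blocks end with $z\in(x,2x]$. Summing over $x=\varepsilon/2,\ \varepsilon,\ 2\varepsilon,\dots$ below 1, we find that $z\le\varepsilon/2$ after $O(A_0(z_0+\varepsilon^{-3}))$ blocks. Finally, $e^{\varepsilon/2}\le1+\varepsilon$. Q.E.D.

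### Tracking a Changing Input

**Proof of Proposition 2:** Put $\zeta=8\beta^7\chi L^2\eta$, and choose $c'$ so that
$$NLA_0\zeta\le10^{-5}\varepsilon^4.\tag{17}$$

We first bound the effect of one change of input from $r$ to $r'$. For $0<\sigma<\sigma(r)$, the input $r$ can be carried with $F_e/s_e\le1/\sigma$ on every link. So (2) gives $\sigma(r)\le\beta L/D^*$, where $D^*=D^*(r)$. Let $E\in[D^*,2D^*]$ and $V=\beta^3(1+E)$. By (6) and (2),
$$\|r'-r\|\le\eta\beta\chi L^2\min\{D^*,1/D^*\}\le\frac{8\eta\beta\chi L^2E}{(1+E)^2}=\frac{\zeta E}{V^2}.$$

Take a loopfree routing whose delay is at most $E$ under one of the two inputs. Passing to the other input changes each link flow by at most $\|r'-r\|\le\zeta/V\le s_e/4$. By (4), the delay changes by at most $2L\zeta E$, and the lengths along a simple path change by at most $6N\zeta V^2$ in total.

It follows that $D^*(r')\ge(1-2L\zeta)D^*(r)$. This is trivial if $D^*(r')\ge D^*(r)$. Otherwise apply the preceding estimate to a loopfree optimal routing for $r'$, with $E=D^*(r)$.

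Now write $D^\tau=D(\phi^\tau,r^\tau)$ and $\bar D^\tau=D(\phi^{\tau+1},r^\tau)$, and put
$$z_\tau=\ln\frac{D^\tau}{D^*(r^\tau)},\qquad\rho_\tau=\ln\frac{D^\tau}{\bar D^\tau}\ge\frac{P_\tau}{2D^\tau}.$$
As long as $z_\tau\le1/2$ we may take $E=\bar D^\tau$. We then obtain
$$|\ln(D^{\tau+1}/\bar D^\tau)|\le3L\zeta,\qquad z_{\tau+1}\le z_\tau-\rho_\tau+5L\zeta.\tag{18}$$

Suppose that a block begins with $z_k\le\varepsilon/4$, as the first one does. By (17) and (18), $z\le\varepsilon/2$ throughout the block. It remains to show that $z_{k+N}\le\varepsilon/4$.

If this fails, then $u\ge\varepsilon/8$ at time $k+N$, and (18) gives $\sum_\tau\rho_\tau\le5NL\zeta$. Hence $D^\tau\le e^{8NL\zeta}D^{k+N}\le2M$ throughout the block. Therefore
$$\sum_\tau P_\tau\le20NL\zeta M,\qquad\nu_\tau\le54\beta^6N\zeta M^2.$$
Substituting in (16), and using $108\beta^6N^2\Gamma\le A_0$, we get
$$\varepsilon^2/64\le(10NLA_0\zeta)^{1/2}+A_0\zeta.$$
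This contradicts (17). Q.E.D.

Proposition 2 removes the need for an initial routing of finite delay, provided the sources can be throttled by a common factor that is computed from the link flows.

**Corollary:** Let $r$ be feasible and let $\kappa$ be as in (i) or (ii). Start from any loopfree routing and admit an increasing fraction of $r$, as described below. Then no capacity is ever exceeded, and all of $r$ is carried with delay at most $2D^*(r)$ after
$$\mathrm{poly}(\beta,\chi,\kappa,N)\cdot\ln\big(2+1/\sigma(r)\big)$$
iterations.

**Proof:** First admit the fraction $x=\min\{1,1/(2\|r\|)\}$. All slacks are at least $1/2$, so by (2) the delay is within a factor $2\beta^2\chi N$ of its minimum. Proposition 1 reduces this factor to $5/4$.

Take $\eta$ from (6) with $\varepsilon=1$. After each further iteration multiply $x$ by $1+\eta\min\{1,\min_e s_e/F_e\}$, stopping at $x=1$. Since $\min_es_e/F_e\le\sigma(xr)$, condition (6) holds, and the delay stays at most $2D^*(xr)$. Consequently
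$$\min_e\frac{s_e}{F_e}\ge\frac1{2\beta D^*(xr)}\ge\frac{\sigma(xr)}{2\beta^2L}.$$

Put $\eta'=\eta/(2\beta^2L)$. While $\sigma(xr)\ge1$, each full step multiplies $x$ by at least $1+\eta'$, starting from a value of at least $1/(2L\chi)$. Afterwards the quantity $1+\sigma(r)-x=x\sigma(xr)$ is at most 1, and each full step multiplies it by at most $1-\eta'$. The process ends when this quantity reaches $\sigma(r)$. Q.E.D.

## 5. Lower Bounds on the Number of Iterations

All examples in this section are acyclic and have M/M/1 delays. In each one the network is fixed, and only the input depends on the parameter $\mu$.

### The Effect of Blocking

In [1], [2] a node may not start to use a neighbor from which an improper link can be reached along used links. As in [1], a used link is improper when the marginal delay at its tail is at most that at its head.

**Proposition 4:** There is a five node network with one destination on which the following holds. For every $\mu\in(0,1/30]$ there are an input and a loopfree routing with $D^0\le12D^*$, from which the algorithms of Sections 3 and 4 of [2], with any stepsize $\alpha'$, satisfy
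$$D^k\ge4D^*\qquad\text{for all }k<\frac1{4\alpha'(15\mu)^3}.$$

**Proof:** The destination is node 5. Links $(1,5)$, $(3,4)$, $(4,5)$ have capacity 1, and links $(1,2)$, $(2,3)$, $(2,4)$ have capacity 10. The inputs are $r_1=1-\mu$ and $r_2=1-15\mu$. Initially node 1 uses only $(1,5)$, and node 2 sends a flow $x=1/4$ through node 3.

The two links into node 5 always have total slack $16\mu$, so $D^*\ge1/(4\mu)-2\ge1/(6\mu)$. Sending $7\mu$ on $(1,2)$ and nothing through node 3 shows that $D^*\le1/(4\mu)$. Also $D^0\le2/\mu$, and $D\ge1/\mu$ as long as $(1,2)$ is unused.

Suppose that $(1,2)$ is unused and $0<x\le1/4$. Then
$$\phi_{23}\le1/2,\qquad g_{23},\,g_{24}\le10/81,\qquad1\le g_{34}\le16/9.$$
The marginal delay at node 2 minus that at node 3 equals $\phi_{23}g_{23}+\phi_{24}(g_{24}-g_{34})$, which is negative. So $(2,3)$ is improper, and node 1 cannot move.

At node 2 the two marginal delays differ by $g_{23}+g_{34}-g_{24}\in(0,2)$. Both algorithms divide this difference by a curvature of at least $D''_{45}=2/(15\mu)^3$. For the first algorithm this holds because its bound $\bar R_4$ equals $D''_{45}$. For the second, equations (36), (48) and (49) of [2] assign to link $(2,4)$ the additional coefficient $t_2D''_{45}$.

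So $x$ decreases by at most $\alpha'(15\mu)^3$ per iteration, and node 1 stays blocked for the stated time. Q.E.D.

### The Exponent of the Accuracy

Call a method *node-safe* if the change made by any one node in an iteration, applied alone, leaves all slacks positive. Call it *conservative* if each new flow is a convex combination of the current flow and flows obtained when a single node optimizes its own routing variables exactly. Exact minimization at one node at a time is an example of the latter.

**Proposition 5:** There is a five node network with one destination on which the following holds. For every $\varepsilon\in(0,1/260]$ there are an input and a routing with $D^0\le\frac43D^*$, from which reaching $D\le(1+\varepsilon)D^*$ takes

a) $\Omega(\varepsilon^{-1})$ iterations for every node-safe method;

b) $\Omega(\varepsilon^{-3})$ iterations for every conservative method, and for the algorithm of Section 2.

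**Proof:** Nodes 1 and 2 each have links of capacity 2 to nodes 3 and 4. Nodes 3 and 4 have links of capacity 1 to the destination 5. Let $\mu=65\varepsilon$ and $r_1=r_2=1-\mu$. Let $x$ be the flow on $(1,3)$ and $y$ the flow on $(2,4)$, both initially zero. Then $D=G(x)+G(y)+B(x-y)$, where
$$G(x)=\frac2{2-x}+\frac2{1+\mu+x}-2,\qquad B(z)=\frac1{\mu-z}+\frac1{\mu+z}-2.$$

On $[0,1-\mu]$ we have $|G'|\le3/2$ and $G''\ge1$. The minimum of $G$ is at $(1-\mu)/2\ge3/8$. Also $2/\mu-2\le D^*\le D^0\le2/\mu$. Thus, while $x\le1/8$,
$$D-D^*\ge1/32>\varepsilon D^*.$$

The slacks are positive only if $|x-y|<\mu$. A node-safe step therefore changes $x$ by less than $2\mu$, which proves a).

The best response of node 1 lies between $y$ and $(1-\mu)/2$, and is a stationary point. There $|B'|=|G'|\le3/2$. Since $|B'(z)|\ge4|z|/\mu^3$, the best response lies in the strip $|x-y|\le3\mu^3/8$. The same is true for node 2. A conservative method therefore never leaves the strip, and changes $x$ by at most $3\mu^3/4$ per step. It needs at least $1/(6\mu^3)$ steps.

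Our algorithm is conservative on this network. Here $\alpha=1/18$, so a source shifts at most $a/(18h)$. Along a shift of up to twice that amount by one source, (4) and (9) bound the second derivative by $3h$, and the first derivative stays negative. Each source thus moves at most halfway to its best response. Q.E.D.

In particular, no node-safe method has a geometric rate that is uniform in the input.

### Two Destinations

Call a method *destination-safe* if its iterates have finite delay, and the change made for any one destination in an iteration, applied alone, leaves all slacks positive. This is a weak form of the requirement placed on congestion-free updates in [17]. Our algorithm meets it by Lemma 1a). So does every method that treats one destination per iteration and keeps the delay finite, whatever information and computing power it has. The construction below is in the spirit of the encodings of linear constraints by two commodities in [18].

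**Proposition 6:** For every $n\ge5$ there is a network with $5n+7$ nodes, two destinations and capacities in $\{1,2,10\}$ on which the following holds. There are an input and a routing with $D^0\le(n+2)D^*$, from which every destination-safe method needs at least $2^{n-5}$ iterations to reach $D\le2D^*$.

**Proof:** The destinations $J_0$ and $J_1$ have no outgoing links, and their indices are read modulo 2. Capacities are 10 unless stated otherwise.

Stage $q=1,\dots,n$ consists of a node $S_q$ and a path $q_1\to q_2\to q_3\to q_4$. The two *narrow* links $(q_1,q_2)$ and $(q_3,q_4)$ have capacity 1. There are further links

- from $S_q$ to $q_1$ and to $q_3$;
- from $q_2$ to $J_q$, and from $q_4$ to both destinations;
- from $S_q$ to $(q+1)_1$, if $q<n$.

For $q<n$, node $S_q$ has input $2-2\mu$ for $J_q$.

Two more sources $X$ and $Y$ have input $2-2\mu$ for $J_n$ and $J_{n+1}$ respectively. Each has links to nodes $Z_1$ and $Z_2$. The two *gate* links $(Z_1,S_n)$ and $(Z_2,Z_3)$ have capacity 2. Finally, $Z_3$ has links to both destinations, and $S_n$ has a link to $J_{n+1}$.

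Let $x_0=0$. For $1\le q<n$ let $x_q$ be the flow from $S_q$ to stage $q+1$, and let $x_n$ be the flow of $X$ through $Z_2$.

The flow $x_{q-1}$ cannot leave at $q_2$, so it crosses both narrow links of stage $q$. A further flow $2-2\mu-x_q$ crosses at least one of them. Their total slack $T_q$ therefore satisfies
$$0<T_q\le2\mu+x_q-2x_{q-1},\qquad\text{whence}\qquad x_q-2\mu>2(x_{q-1}-2\mu).\tag{19}$$

The gates have total slack $4\mu$, so they contribute at least $2/\mu-2$ to the delay. For an upper bound on $D^*$, take $x_q=3^{q-n}$ and let $Y$ balance the gates. Let each $S_q$ split its remaining traffic equally between $q_1$ and $q_3$, and let all traffic leave for its destination at the first opportunity. Every narrow link then has slack at least $3^{-n}/2$. Hence $D^*=2/\mu+O(1)$ as $\mu\to0$ with $n$ fixed.

The initial routing is built in the same way with all $x_q=0$. It has $D^0=(2n+2)/\mu+O(1)$, so $D^0\le(n+2)D^*$ for small $\mu$.

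The narrow links of stage $q$ contribute at least $4/T_q-2$. If $x_1,x_2,x_3\le3\mu$, then $T_1,T_2,T_3\le5\mu$, and so $D\ge4.4/\mu-8$. For small $\mu$ this exceeds $2D^*$. Thus $D\le2D^*$ requires $x_q>3\mu$ for some $q\le3$, and (19) then gives $x_n>2^{n-3}\mu$.

When the routing for $J_n$ is changed alone, the flow on $(Z_2,Z_3)$ changes by exactly the change in $x_n$. The slack of this link lies in $(0,4\mu)$ both before and after. So $x_n$ grows by less than $4\mu$ per iteration, and at least $2^{n-5}$ iterations are needed. Q.E.D.

This network has $9n+8$ links. For M/M/1 delays with capacities between 1 and 10, the best input-independent constant attainable by destination-safe methods on connected networks with $L$ links therefore lies, in the worst case, between $2^{\Omega(L)}$ and $2^{O(L\log L)}$.
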